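\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\slo}{s_{\rm lo}}
\newcommand{\shi}{s_{\rm hi}}

\title{A sharp fourth-root barrier for degree-normalized spectral methods in mixed membership community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qing and Wang asked which regularizer $\tau$ and exponents $\alpha,\beta$ are best for estimating mixed memberships from the leading eigenvectors of $(D+\tau I)^{-\alpha}A^\beta(D+\tau I)^{-\alpha}$. We give a worst-case answer, up to constants. We consider degree-corrected mixed membership models with a fixed number $K\ge5$ of communities, linearly many pure nodes in each, degree parameters bounded below and in mean square, and at least logarithmic degrees. Let $\rho$ be the signal-to-noise ratio and $h$ the ratio of the extreme expected degrees.

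For $1\ll h\ll n^{2/5}$ we construct a network with $\rho\asymp h^{1/4}$ on which every estimator that reads each membership from a normalized row of the eigenvectors fails. This holds for all $\tau\ge0$, bounded $\alpha$, positive integers $\beta$, and up to $cn/h^2$ eigenvectors. The network is disconnected with high probability. On connected versions, with $\beta=1$ and $\rho\ll h^{1/4}$, failure holds after a vanishing perturbation of the eigenvectors.

The exponent $1/4$ is sharp. Regularizing the Laplacian by the geometric mean of the extreme degrees gives error $O(h^{1/4}/\rho)$, whereas the arithmetic mean used by Mixed-ISC loses a factor $h^{1/2}$ in the worst case. A normalization that also uses the degrees of neighbors attains the minimax rate $1/\rho$, with no loss in $h$.
\end{abstract}

\section{Introduction}

Spectral methods for community detection usually rescale the adjacency matrix $A$ before computing eigenvectors. Let $D$ be the diagonal matrix of the degrees $d_1,\dots,d_n$, and let $D_\tau=D+\tau I$. A common choice is the regularized Laplacian $D_\tau^{-1/2}AD_\tau^{-1/2}$ \cite{CCT,QR}. For a network with $K$ overlapping communities, the Mixed-ISC method of Qing and Wang \cite{QW} takes $\tau=0.1(d_{\max}+d_{\min})/2$. Following SCORE+ \cite{SCOREplus}, it keeps $K+1$ eigenvectors in order to handle weak signals.

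Qing and Wang found the method insensitive to $\tau$ on their data. They left two questions open: whether some $\tau$ is optimal, and whether some pair of exponents is optimal in the family
\begin{equation}\label{family}
D_\tau^{-\alpha}A^\beta D_\tau^{-\alpha}.
\end{equation}

We study how much signal these methods need under the degree-corrected mixed membership (DCMM) model. We assume that $K$ is fixed, each community has linearly many pure nodes, the degree parameters are bounded below and in mean square, and expected degrees are at least $100\log n$. Communities may have very different densities and may contain hubs.

Section \ref{sec:model} defines a signal-to-noise ratio $\rho$ for which the minimax error is of order $\min(1,1/\rho)$. Let $h$ be the ratio of the largest to the smallest expected degree. Informally, a normalization \emph{loses a factor} $\kappa$ if it permits consistent estimation whenever $\rho/\kappa\to\infty$, but can fail when $\rho$ is a small constant times $\kappa$. Table \ref{tab} summarizes our results.

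\begin{table}[ht]
\centering
\caption{Worst-case loss of methods based on the leading eigenvectors of $SAS$. The upper bounds use the estimator of Section \ref{sec:method}. The lower bounds concern row-wise rules (Definition \ref{def:row}) and $K\ge5$. They are proved for $h\ll n^{1/3}$ in the first three rows and for $h\ll n^{2/5}$ in the next two.}
\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Normalization $S$ & Factor lost\\
\midrule
$I$ & $h^{1/2}$\\
$D^{-1/2}$ & $h^{1/2}$\\
$D_\tau^{-1/2}$ with $\tau=0.1(d_{\max}+d_{\min})/2$ & $h^{1/2}$\\
$D_\tau^{-1/2}$ with $\tau=\sqrt{d_{\max}d_{\min}}$, or $D^{-1/4}$ & $h^{1/4}$\\
any degree normalization (Definition \ref{def:norm}), with any $A^\beta$ & at least $h^{1/4}$\\
$S_{ii}=\{d_i(1+\sum_jA_{ij}/d_j)\}^{-1/4}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The fourth root comes from comparing three eigenvalues. Suppose that nodes of degree about $d$ get weight $\slo$ and nodes of degree about $hd$ get weight $\shi$. Two sparse communities are told apart by an eigenvalue of order $\slo^2\rho\sqrt d$. Two dense communities are told apart by one of order $\shi^2\rho\sqrt{hd}$. Hubs of degree $hd$ with low-degree neighbors create noise eigenvalues of order $\slo\shi\sqrt{hd}$. The geometric mean of the two signals is $\rho/h^{1/4}$ times the noise, whatever the weights are. The obstacle is that degree alone does not distinguish a hub from an ordinary member of a dense community.

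It is well known that hubs create spurious eigenvalues \cite{MP}, and several papers study the choice of normalization. Qin and Rohe \cite{QR} recommend the average degree for $\tau$, and Joseph and Yu \cite{JY} analyze the benefit of a large $\tau$. Dall'Amico, Couillet and Tremblay \cite{DCT} select $\tau$ for sparse networks whose communities have equal expected degree. Ali and Couillet \cite{AC} optimize $\alpha$ in a dense model. Park and Hao \cite{PH} compare values of $\alpha$ through a central limit theorem and find that none is uniformly preferred. In these last two papers $h$ is bounded.

The closest result is due to Ke and Wang \cite{KW}. They prove that the Laplacian regularized by the average degree leads to minimax optimal membership estimation, up to a logarithm, under severe degree heterogeneity. Their condition (3.1) requires all communities to have comparable total degree parameter when the mixing matrix has unit diagonal. For communities of comparable size this means comparable density. Our results differ from this work in three ways.
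\begin{itemize}
\item The lower bound covers a whole class of methods. Once densities differ, no degree normalization is optimal, even with oracle tuning and many extra eigenvectors.
\item The loss is determined exactly. It is of order $h^{1/4}$, and an explicit choice of $\tau$ attains it with $\alpha=1/2$ and $\beta=1$.
\item The loss is avoidable. One further pass over the edges gives a normalization with the optimal rate, with no logarithmic factor and no condition on the relative densities or assortativity of the communities.
\end{itemize}
Unlike \cite{KW}, we do not treat growing $K$ or very small degree parameters.

Section \ref{sec:model} sets up the model, and Section \ref{sec:method} describes the methods. Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their limits. The proofs are in the appendix.

\section{Settings and Model}\label{sec:model}

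We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. The transpose of $X$ is $X'$, its entrywise positive and negative parts are $X_+$ and $X_-$, and its singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. As in \cite{QW}, leading eigenvalues are those of largest magnitude.

Each node $i$ has a degree parameter $\theta_i>0$ and a membership vector $\pi_i$ in the probability simplex of $\mathbb R^K$, where $K\ge2$. Let $\Pi$ have rows $\pi_i'$, and let $Z$ have rows $z_i'=\theta_i\pi_i'$. The set of pure nodes of community $k$ is $\cN_k=\{i:\pi_i(k)=1\}$. Under DCMM \cite{JKL,OCCAM}, $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means $\Omega_{ij}$, where
\begin{equation}\label{model}
\Omega=\frac1N ZBZ',\qquad N=\frac nK,\qquad \sum_{i=1}^n z_i(k)=N\quad(1\le k\le K).
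\end{equation}
The $K\times K$ matrix $B$ is symmetric, nonnegative and nonsingular. The mixing matrix of \cite{QW} is $P=B/N$.

The last condition in \eqref{model} fixes the scale of the columns of $Z$, in the manner of Karrer and Newman \cite{KN}. Any DCMM model can be put in this form by rescaling those columns, and this does not change which nodes are pure. The condition implies $\sum_i\theta_i=n$.

Put $b=B\one$ and $\Delta=\diag(b)$. The expected degree of node $i$, including the diagonal term, is $\delta_i=\sum_j\Omega_{ij}=z_i'b$. Define
\[
\rho=\sigma_K(\Delta^{-1/2}B),\qquad h=\delta_{\max}/\delta_{\min}.
\]
If all $b_k$ equal $d$, then $\rho^2=\sigma_K(B)^2/d$ is the usual Kesten--Stigum ratio of the weakest eigenvalue. The loss function is the mixed-Hamming error
\[
\cL(\hat\Pi,\Pi)=\min_O\frac1n\|\hat\Pi O-\Pi\|_1\le2,
\]
where $O$ ranges over permutation matrices.

\section{Methodology}\label{sec:method}

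We first define the class of methods covered by the lower bound. Fix $L\ge1$.

\begin{defin}\label{def:norm}
A positive diagonal matrix $S=\diag(s_i)$ is a \emph{degree normalization} if $s_i\le Ls_j$ whenever $1/8\le d_i/d_j\le8$. Let $\slo$ and $\shi$ be its entries at a node of smallest degree and a node of largest degree. For an integer $\beta\ge1$, put
\[
F=\slo/\shi,\qquad \kappa(S,\beta)=\max\{F^{1/\beta},\ \sqrt h\,F^{-1/\beta}\}\ \ge\ h^{1/4}.
\]
\end{defin}

The matrix $D_\tau^{-\alpha}$ is a degree normalization for every $\tau\ge0$ and every $\alpha$ with $8^{|\alpha|}\le L$. Thus the matrices $SA^\beta S$ include the family \eqref{family} with $\alpha$ bounded.

\begin{defin}\label{def:row}
A \emph{row-wise rule} applied to a matrix $U$ with rows $U_1,\dots,U_n$ returns $\hat\pi_i=\psi(U_i/\|U_i\|)$, where $0/0=0$. The map $\psi$ is the same for all nodes. It may depend on $U$, on $A$, and even on the true parameters.
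\end{defin}

Weighting eigenvectors by eigenvalues, normalizing rows, taking ratios of entries, and projecting on estimated centers are all covered. In particular, Mixed-ISC \cite{QW}, OCCAM \cite{OCCAM} and Mixed-SCORE \cite{JKL} apply row-wise rules to leading eigenvectors.

For the upper bounds we use the following algorithm. Its inputs are $A$, $K$, a positive diagonal matrix $S$, and a constant $\Lambda>0$.

\medskip
$\bullet$ \texttt{Spectral step}. Compute the matrix $\hat U$ of the $K$ leading orthonormal eigenvectors of $SAS$.

\smallskip
$\bullet$ \texttt{Basis step}. Among the $n\times K$ matrices $Y$ whose columns lie in the column space of $S^{-1}\hat U$ and each sum to $N$, let $\hat Z$ maximize
\[
\frac12\log\det(Y'Y)-\frac\Lambda n\|Y_-\|_1.
\]

$\bullet$ \texttt{Membership step}. Set $\hat\pi_i=(\hat Z_i)_+/\|(\hat Z_i)_+\|_1$, or $\hat\pi_i=\one/K$ if the denominator vanishes.

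\medskip
If a step is undefined, we return $\one/K$ for every node. The two normalizations of most interest are
\begin{align}
S&=D_\tau^{-1/2},\qquad \tau=\sqrt{d_{\max}d_{\min}},\label{geo}\\
s_i&=\Big\{d_i\Big(1+\sum_jA_{ij}/d_j\Big)\Big\}^{-1/4}.\label{nbr}
\end{align}

We make three comments.
\begin{itemize}
\item We have $\hat Z=S^{-1}\hat UQ$ for a $K\times K$ matrix $Q$. Hence the basis step optimizes over at most $K^2$ variables, and the algorithm is a row-wise rule.
\item The basis step is a version of the volume criterion with a hinge penalty that Bioucas-Dias \cite{SISAL} introduced for hyperspectral unmixing.
\item The numbers $1/d_i$ and $1/\sum_j(A_{ij}/d_j)$ are the first two Sinkhorn--Knopp iterates \cite{SK}. In \eqref{nbr}, $s_i^2$ is a regularized geometric mean of them. Sinkhorn scaling is used to whiten count noise in \cite{LZK}, and neighbors' degrees are used to choose node-specific regularizers in \cite{ASCENT}.
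\end{itemize}

\section{Main results}\label{sec:main}

Fix $K$ and $0<c_0\le1/(8K)$, and take $\Lambda=4/c_0^2$. We assume
\begin{gather}
\min_k|\cN_k|\ge c_0n,\qquad \min_i\theta_i\ge c_0,\qquad \|\theta\|^2\le n/c_0,\label{a1}\\
\delta_{\min}\ge100\log n,\qquad \max_{i,j}\Omega_{ij}\le1.\label{a2}
\end{gather}
All other parameters may vary with $n$, and $n$ is assumed large. Positive constants $c,C$ may change from line to line. They depend only on $K$ and $c_0$, and on $L$ or $C_*$ where these occur. We write $x\asymp y$ if $cx\le y\le Cx$.

\subsection{Upper bounds}

The first lemma is deterministic. It measures the noise after a diagonal change of basis, which allows sparse and dense communities to be treated together.

\begin{lem}\label{lem:sub}
Assume \eqref{a1}, and write $X=S^2=\diag(x_i)$. Suppose that positive numbers $t_1,\dots,t_n$ and $g_1,\dots,g_K$ satisfy, for all $i$ and $k$,
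\begin{equation}\label{W}
\frac1{C_*\theta_i}\le t_i^2\le C_*,\qquad x_i\pi_i(k)\le C_*g_kt_i,\qquad x_i\theta_i^2\ge \frac{g_k}{C_*}\ \text{ if }i\in\cN_k.
\end{equation}
Put $T=\diag(t_i)$ and
\[
\epsilon=\frac{\|T(A-\Omega)XT^{-1}\|}{\rho\,\min_kg_k\sqrt{b_k}}.
\]
If $\epsilon\le c$, then the column space of $S^{-1}\hat U$ contains the columns of a matrix $\tilde Z$ with $\|\tilde Z-Z\|_1\le C\epsilon n$.
\end{lem}

The next lemma shows that the last two steps of the algorithm lose only a constant.

\begin{lem}\label{lem:read}
Assume \eqref{a1}. If the column space of $S^{-1}\hat U$ contains the columns of a matrix $\tilde Z$ with $\|\tilde Z-Z\|_1\le\epsilon n$, then $\cL(\hat\Pi,\Pi)\le C\epsilon$.
\end{lem}

Together they bound the error for the family \eqref{family} with $\beta=1$ and $0\le\alpha\le1/2$.

\begin{thm}\label{thm:upper}
Assume \eqref{a1}--\eqref{a2}. Let $\alpha\in[0,1/2]$ and $\tau_0\ge0$ be nonrandom. With probability $1-O(n^{-3})$, for every $\tau\in[\tau_0/2,2\tau_0]$, the algorithm with $S=D_\tau^{-\alpha}$ satisfies
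\[
\cL(\hat\Pi,\Pi)\le C\kappa(S,1)/\rho.
\]
In particular, with the same probability the error is at most $Ch^{1/4}/\rho$ for the normalization \eqref{geo} and for $S=D^{-1/4}$.
\end{thm}

The normalization \eqref{nbr} removes the factor $\kappa$. Part (ii) below shows that $\rho$ is the correct benchmark for each individual matrix $B$.

\begin{thm}\label{thm:opt}
\textup{(i)} Under \eqref{a1}--\eqref{a2}, the algorithm with the normalization \eqref{nbr} satisfies $\cL(\hat\Pi,\Pi)\le C/\rho$ with probability $1-O(n^{-3})$, and also in expectation.

\textup{(ii)} Let $B$ be any symmetric nonnegative nonsingular matrix with $200\log n\le b_k\le n/(13K^2)$ for all $k$. Every estimator $\hat\Pi$, even one that knows $B$, satisfies
\[
\sup_Z\mathbb E\,\cL(\hat\Pi,\Pi)\ge c\min(1,1/\rho),
\]
where the supremum is over all $Z$ satisfying \eqref{model}, \eqref{a1} and \eqref{a2}.
\end{thm}

\subsection{The lower bound}

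Let $K\ge5$, and let $N=n/K$ be an integer. Choose parameters with
\begin{equation}\label{range}
d_0\ge200\log n,\qquad h_0\ge4,\qquad h_0^2d_0\le N,\qquad 1\le\rho_0\le\tfrac12\sqrt{d_0},\qquad 0<\omega\le\frac{d_0}{4K}.
\end{equation}
All nodes are pure, and the communities $\cC_1,\dots,\cC_K$ have $N$ nodes each. The community $\cC_5$ contains $m=\lfloor N/h_0^2\rfloor$ \emph{hubs} with $\theta_i=h_0$. Its other nodes have $\theta_i=\theta_*:=(N-mh_0)/(N-m)$. All remaining nodes have $\theta_i=1$. Let
\[
B=B^0+\omega B^1,\qquad B^0=\diag\big(B(d_0),\,B(h_0d_0),\,d_0I_{K-4}\big),\qquad
B(a)=\frac12\begin{pmatrix}a+\rho_0\sqrt a&a-\rho_0\sqrt a\\ a-\rho_0\sqrt a&a+\rho_0\sqrt a\end{pmatrix}.
\]
Here $B^1_{kl}=1$ if exactly one of $k,l$ lies in $\{3,4\}$, and $B^1_{kl}=0$ otherwise. Thus $\cT_1=\cC_1\cup\cC_2$ is a sparse pair and $\cT_2=\cC_3\cup\cC_4$ is a dense pair. The parameter $\omega$ controls the edges between $\cT_2$ and the rest of the network.

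The hubs force many large eigenvalues under every degree normalization.

\begin{lem}\label{lem:hub}
This model satisfies \eqref{a1}--\eqref{a2}, with $h_0\le h\le2h_0$ and $\rho_0/2\le\rho\le\rho_0$. The matrix $B$ is positive definite and irreducible. With probability tending to one, for all degree normalizations $S$, all integers $\beta\ge1$ and all $r\le cn/h^2$,
\[
\sigma_r(SA^\beta S)\ge L^{-2}\slo\shi\big(\sqrt{h_0d_0}/3\big)^\beta.
\]
\end{lem}

The following is our main result.

\begin{thm}\label{thm:main}
Fix $K\ge5$ and $L\ge1$. There are constants $c,C_1$ such that the following holds in the model above, with probability tending to one. It holds simultaneously for all degree normalizations $S$, integers $\beta\ge1$ and $r\le cn/h^2$ for which
\[
\eta:=C_1\rho/\kappa(S,\beta)<1.
\]
Let $\hat U$ consist of the $r$ leading orthonormal eigenvectors of $SA^\beta S$. Then there is a matrix $U$ with $\|U-\hat U\|\le\chi$ on which every row-wise rule has $\cL(\hat\Pi,\Pi)\ge1/K$, in each of the following cases.
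\begin{enumerate}
\item[\textup{(a)}] $\omega\le n^{-2}$ and $\chi=0$.
\item[\textup{(b)}] $\omega\le n^{-1/2}$, $\beta\le J:=\lfloor\log n/(3\log(3h_0d_0))\rfloor$, and $\chi=\eta^{J/2}$.
\item[\textup{(c)}] $\omega$ is arbitrary in \eqref{range}, $\beta=1$, and $\chi=\eta+C_1h^{-1/2}$.
\end{enumerate}
If $\omega\ge n^{-1/2}$, the network is connected with probability tending to one.
\end{thm}

Since $\kappa\ge h^{1/4}$ for every $S$ and $\beta$, one network defeats all the methods at once. The choice $r=K+1$ is always allowed, because $n/h^2\ge Kd_0/4\to\infty$.

\begin{cor}\label{cor}
Fix $K\ge5$ and $L\ge1$, let $K$ divide $n$, and let $h_0\to\infty$.

\textup{(i)} If $h_0=o(n^{2/5})$, there are models satisfying \eqref{a1}--\eqref{a2}, with $h\asymp h_0$ and $\rho\asymp h^{1/4}$, for which the following holds with probability tending to one. Every row-wise rule applied to the $r\le cn/h^2$ leading eigenvectors of $SA^\beta S$ has error at least $1/K$, for every degree normalization $S$ and integer $\beta\ge1$. The algorithm with \eqref{nbr} has error $O(h^{-1/4})$.

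\textup{(ii)} If $h_0=o(n^{1/3})$, there are such models with $h\asymp h_0$ and $\rho\asymp h^{1/2}$ on which, with probability tending to one, Mixed-ISC with its default $\tau$ has error at least $1/K$. So does every row-wise rule applied to the $r\le cn/h^2$ leading eigenvectors of $A$, of $D^{-1/2}AD^{-1/2}$, or of the Laplacian regularized by that default or by the average degree. The algorithm with \eqref{geo} has error $O(h^{-1/4})$.
\end{cor}

\begin{rem}
The corollary uses case (a) of Theorem \ref{thm:main}, in which $B$ is irreducible but the sampled network is disconnected with high probability. Cases (b) and (c) cover connected networks. In (c), each low-degree node may send a constant fraction of its edges to the dense pair.

The tolerance $\chi$ appears because an arbitrary map $\psi$ can separate any two rows that are not exactly parallel. In (c), $\chi\to0$ when $\rho=o(h^{1/4})$. In (b), if $\eta\le1/2$ and the degrees are polylogarithmic, then $\chi$ is smaller than every negative power of $\log n$.
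\end{rem}

\section{Discussion}\label{sec:disc}

For the models studied here, the questions of Qing and Wang have a worst-case answer. The choice $\alpha=1/2$, $\beta=1$, $\tau=\sqrt{d_{\max}d_{\min}}$ is optimal up to a constant for the amount of signal needed by a row-wise method. Neither a higher power of $A$ nor extra leading eigenvectors, up to $cn/h^2$ of them, improve on it. Even this choice loses a factor $h^{1/4}$, and the normalization \eqref{nbr} removes the loss.

The results have several limits. On connected networks we prove failure only after a small perturbation of the eigenvectors. The lower bound concerns a single eigendecomposition followed by a row-wise rule, so it does not cover recursive splitting or likelihood refinement. We have not determined the worst-case loss for $K\le4$ or for $h$ beyond $n^{2/5}$. Finally, our constants are not optimized, and we have not compared the methods numerically.

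\appendix
\section{Proofs}

\subsection{Preliminary bounds}

Assume \eqref{a1}--\eqref{a2}. Since $\sum_i\theta_i=n$, some $i\in\cN_k$ has $c_0\le\theta_i\le1/c_0$. For this node $\delta_i=\theta_ib_k$, so
\begin{equation}\label{brange}
c_0\delta_{\min}\le b_k\le\delta_{\max}/c_0.
\end{equation}
The inequalities $z_j(l)b_l\le\delta_j$ and $B_{kl}\le b_l$ give
\begin{equation}\label{q}
q_i:=\sum_j\frac{\Omega_{ij}}{\delta_j}=\sum_{k,l}z_i(k)B_{kl}\frac1N\sum_j\frac{z_j(l)}{\delta_j}\le K^2\theta_i.
\end{equation}
We have $\delta_i-1\le\mathbb Ed_i\le\delta_i$. By Chernoff's inequality, with probability $1-O(n^{-3})$,
\begin{equation}\label{deg}
\delta_i/2\le d_i\le2\delta_i\qquad\text{for all }i.
\end{equation}

We use the following result of Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{BvH}. Let $Y$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, centered, and bounded in modulus by $\sigma_*$. If $\sum_j\mathbb EY_{ij}^2\le\sigma^2$ for all $i$, then for $t\ge0$
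\[
\Pr(\|Y\|\ge C\sigma+t)\le p\exp\{-t^2/(C\sigma_*^2)\},
\]
where $C$ is absolute.

Now let $u,v$ be nonrandom nonnegative vectors, and let $\sigma^2$ bound all row and column sums of $(u_i^2\Omega_{ij}v_j^2)$. Apply this result to the symmetric dilations of the two strictly triangular parts of $\diag(u)(A-\Omega)\diag(v)$. The diagonal part has norm at most $\|u\|_\infty\|v\|_\infty$. Hence, with probability $1-O(n^{-3})$,
\begin{equation}\label{conc}
\|\diag(u)(A-\Omega)\diag(v)\|\le C\big(\sigma+\|u\|_\infty\|v\|_\infty\sqrt{\log n}\big).
\end{equation}

\subsection{Proof of Lemma \ref{lem:sub}}

\begin{proof}
Put $\Gamma=\diag(g_k)$ and $G=Z'XZ/N$. By the first two conditions in \eqref{W}, the entries of $\Gamma^{-1}G$ lie between $0$ and $C\|\theta\|^2/N\le C$. Keeping only the pure nodes and using the third condition gives $G\succeq c\Gamma$. Therefore $\det(\Gamma^{-1}G)\ge c$, and Cramer's rule gives $\|G^{-1}\Gamma\|\le C$.

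Define
\[
U_0=\frac{TZ}{\sqrt N},\qquad V=\frac{G^{-1}Z'XT^{-1}}{\sqrt N},\qquad R=TAXT^{-1},\qquad E=T(A-\Omega)XT^{-1}.
\]
Then $VU_0=I_K$ and $R=U_0(BG)V+E$. We have $\|U_0\|\le C\|\theta\|/\sqrt N\le C$. The $(k,i)$ entry of $\Gamma^{-1}Z'XT^{-1}$ is at most $C_*\theta_i$, so $\|V\|\le C$ as well. Moreover,
\[
(BG)^{-1}=(G^{-1}\Gamma)(\Gamma^{-1}\Delta^{-1/2})(\Delta^{1/2}B^{-1}),
\]
and $\|\Delta^{1/2}B^{-1}\|=1/\rho$ because $B$ is symmetric. Thus $\lambda:=\sigma_K(BG)\ge c\rho\min_kg_k\sqrt{b_k}$, and $\|E\|\le C\epsilon\lambda$.

We find an invariant subspace of $R$ by a fixed-point argument of the kind used in \cite{Stewart}. On the compact convex set $\{H\in\mathbb R^{n\times K}:VH=0,\ \|H\|\le1\}$, put
\[
W_H=VR(U_0+H)=BG+VE(U_0+H),\qquad \Phi(H)=(I-U_0V)E(U_0+H)W_H^{-1}.
\]
For small $\epsilon$ we have $\sigma_K(W_H)\ge\lambda/2$ and $\|\Phi(H)\|\le C\epsilon\le1$. Also $V\Phi(H)=0$. By Brouwer's theorem $\Phi$ has a fixed point $H$, and $\|H\|\le C\epsilon$. Since $(I-U_0V)R=(I-U_0V)E$, this fixed point satisfies
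\[
R(U_0+H)=(U_0+H)W_H.
\]
As $V(U_0+H)=I_K$, the columns of $U_0+H$ span a $K$-dimensional invariant subspace. The eigenvalues of $R$ on it have modulus at least $\lambda/2$.

Conjugation by $TS^{-1}$ sends $SAS$ to $R$, and it sends the symmetric matrix $S(A-\Omega)S$ to $E$. Since $\Omega$ has rank $K$,
\[
\sigma_{K+1}(SAS)\le\|S(A-\Omega)S\|\le\|E\|<\lambda/2.
\]
So the invariant subspace we found is the column space of $TS^{-1}\hat U$. Set
\[
\tilde Z=\sqrt N\,T^{-1}(U_0+H)=Z+\sqrt N\,T^{-1}H.
\]
By the Cauchy--Schwarz inequality and $\sum_it_i^{-2}\le C_*n$,
\[
\|\tilde Z-Z\|_1\le\sqrt{KN}\Big(\sum_it_i^{-2}\Big)^{1/2}\|H\|_F\le C\epsilon n.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:read}}

\begin{proof}
Since $\cL\le2$, we may assume that $\epsilon$ is small. Rescale the columns of $\tilde Z$ so that each sums to $N$. This multiplies $\epsilon$ by at most a constant. For $v\in\mathbb R^K$, the pure nodes give
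\[
\|(Zv)_-\|_1\ge c_0^2n\|v_-\|_1,\qquad \|Zv\|_1\ge c_0^2n\|v\|_1.
\]
Also $\|(\tilde Z-Z)v\|_1\le\epsilon n\|v\|_1$. Hence $\tilde Z$ has rank $K$, and the feasible matrices are $Y=\tilde ZQ$ with $\one'Q=\one'$. Up to an additive constant the objective is
\[
f(Q)=\log|\det Q|-\Lambda\|(\tilde ZQ)_-\|_1/n.
\]

Let $Q_k$ be column $k$ of $Q$, let $\nu_k=\|(Q_k)_-\|_1$, and let $\nu=\sum_k\nu_k$. Then $\|Q_k\|\le\|Q_k\|_1=1+2\nu_k$, so Hadamard's inequality gives $\log|\det Q|\le2\nu$. Since $\Lambda c_0^2=4$ and $\epsilon$ is small,
\[
f(Q)\le\log|\det Q|-4\nu+\Lambda\epsilon(K+2\nu)\le\log|\det Q|-3\nu+C\epsilon\le-\nu+C\epsilon.
\]
On the other hand, $f(I)\ge-\Lambda\epsilon$. So a maximizer exists, and every maximizer has $\nu\le C\epsilon$ and $|\det Q|\ge1-C\epsilon$.

Hadamard's inequality now gives $\|Q_k\|\ge1-C\epsilon$ for each $k$. Therefore
\[
\|Q_k\|_\infty\ge\|Q_k\|^2/\|Q_k\|_1\ge1-C\epsilon.
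\]
Together with $\nu\le C\epsilon$, this shows that each column is within $C\epsilon$ of a coordinate vector. These coordinate vectors are distinct, because $|\det Q|$ is close to one. It follows that $\|\hat ZO-Z\|_1\le C\epsilon n$ for some permutation matrix $O$.

Taking positive parts does not increase this distance. For a nonnegative vector $y$,
\[
\big\|y/\|y\|_1-\pi_i\big\|_1\le2\|y-z_i\|_1/\theta_i.
\]
This also holds for $y=0$ with our convention. Sum over $i$ and use $\theta_i\ge c_0$.
\end{proof}

Since $\cL\le2$, the two lemmas together give $\cL\le C\epsilon$ for the quantity $\epsilon$ of Lemma \ref{lem:sub}, whether or not it is small.

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $\varphi(y)=(y+\tau_0)^{-2\alpha}$, $\varphi_0=\varphi(\delta_{\min})$ and $\varphi_1=\varphi(\delta_{\max})$. The function $\varphi$ is nonincreasing and $y\varphi(y)$ is nondecreasing, so
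\begin{equation}\label{phi}
\varphi(y)\le\varphi(w)\max(1,w/y)\qquad(y,w>0).
\end{equation}
On the event \eqref{deg} we have $x_i\asymp\varphi(\delta_i)$ and $F\asymp\sqrt{\varphi_0/\varphi_1}$, for all allowed $\tau$. Put
\[
\bar b_i=\pi_i'b=\delta_i/\theta_i,\qquad t_i^2=\varphi(\delta_i)/\varphi(\bar b_i),\qquad g_k=\varphi(b_k).
\]

We first check \eqref{W}. By \eqref{phi}, $c_0/\theta_i\le t_i^2\le1/c_0$. Since $\pi_i(k)b_k\le\bar b_i$,
\[
\varphi(\delta_i)\pi_i(k)\le t_i^2g_k\,\pi_i(k)\max(1,b_k/\bar b_i)\le t_i^2g_k\le Ct_ig_k.
\]
For $i\in\cN_k$ we have $\varphi(\delta_i)\theta_i^2=g_kt_i^2\theta_i^2\ge c_0^2g_k$.

Next apply \eqref{conc} with $u_i=t_i$ and $v_j=\varphi(\delta_j)/t_j$. By \eqref{brange} and \eqref{phi},
\[
v_j^2=\varphi(\delta_j)\varphi(\bar b_j)\le C\varphi_0\varphi(\delta_j).
\]
So column $j$ of $(u_i^2\Omega_{ij}v_j^2)$ sums to at most $C\varphi_0\delta_j\varphi(\delta_j)$. By \eqref{phi} and \eqref{q}, row $i$ sums to at most
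\[
C\varphi_0t_i^2\sum_j\Omega_{ij}\varphi(\delta_j)\le C\varphi_0t_i^2\varphi(\bar b_i)(\delta_i+\bar b_iq_i)\le C\varphi_0\delta_i\varphi(\delta_i).
\]
Also $\|u\|_\infty^2\|v\|_\infty^2\log n\le C\varphi_0^2\delta_{\min}$. All three bounds are at most $C\varphi_0\varphi_1\delta_{\max}$. Replacing $\varphi(\delta_j)$ by $x_j$ multiplies the matrix in \eqref{conc} on the right by a bounded diagonal matrix. Hence
\[
\|T(A-\Omega)XT^{-1}\|\le C\sqrt{\varphi_0\varphi_1\delta_{\max}}.
\]

The function $\log(\sqrt y\,\varphi(y))$ is concave in $\log y$, so its minimum over an interval is attained at an endpoint. By \eqref{brange} and \eqref{phi},
\[
\min_kg_k\sqrt{b_k}\ge c\min\{\varphi_0\sqrt{\delta_{\min}},\ \varphi_1\sqrt{\delta_{\max}}\}.
\]
Thus $\epsilon\le C\max(\sqrt h/F,F)/\rho$, and Lemmas \ref{lem:sub} and \ref{lem:read} give the bound.

For \eqref{geo}, take $\tau_0=\sqrt{\delta_{\max}\delta_{\min}}$. Then $\tau\in[\tau_0/2,2\tau_0]$ on the event \eqref{deg}. For both \eqref{geo} and $D^{-1/4}$ we have $F=(d_{\max}/d_{\min})^{1/4}\asymp h^{1/4}$.
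\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

\begin{proof}
(i) Let $w_i=1+q_i$, so that $1\le w_i\le C\theta_i$ by \eqref{q}. The sum $\sum_jA_{ij}/\delta_j$ has independent terms in $[0,1/\delta_{\min}]$. Its mean lies in $[q_i-1/\delta_{\min},q_i]$, and its variance is at most $q_i/\delta_{\min}$. By Bernstein's inequality, it differs from its mean by more than $w_i/2$ with probability at most $2e^{-\delta_{\min}/10}$. Together with \eqref{deg}, this gives $x_i\asymp(\delta_iw_i)^{-1/2}$ for all $i$, with probability $1-O(n^{-3})$.

Take $t_i=w_i^{-1/2}$ and $g_k=b_k^{-1/2}$. The first condition in \eqref{W} is immediate. The second holds because
\[
\frac{x_i\pi_i(k)}{g_kt_i}\le C\pi_i(k)\sqrt{b_k/\delta_i}\le C\sqrt{\pi_i(k)/\theta_i}\le C.
\]
For $i\in\cN_k$ we have $x_i\theta_i^2\ge c\theta_ib_k^{-1/2}\ge cg_k$, which is the third.

Apply \eqref{conc} with $u_i=w_i^{-1/2}$ and $v_j=\delta_j^{-1/2}$. The row sums are $q_i/w_i\le1$, the column sums are at most $1$, and $\|u\|_\infty\|v\|_\infty\sqrt{\log n}\le1$. Since $x_j/t_j\asymp v_j$ and $g_k\sqrt{b_k}=1$, we get $\epsilon\le C/\rho$. Lemmas \ref{lem:sub} and \ref{lem:read} give the bound with probability $1-O(n^{-3})$.

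Row $k$ of $\Delta^{-1/2}B$ has norm at most $\sqrt{b_k}$, so $\rho\le C\sqrt n$. The exceptional event therefore contributes at most $C/\rho$ to the expectation.

\medskip
(ii) Let $v$ be a unit vector with $\|\Delta^{-1/2}Bv\|=\rho$. Let $e_1$ be the first coordinate vector. The lines spanned by $\one$ and $\one+e_1$ are distinct, so we can choose $z\in\{\one,\one+e_1\}$ with $\mathrm{dist}(v,\mathbb Rz)\ge c$. Let $\zeta=c_2\min(1,1/\rho)$, where $c_2\le1/8$ is a small constant.

Set aside $p=\lfloor N/8\rfloor$ pairs of nodes. For $y\in\{\pm1\}^p$, give pair $a$ the rows $z+y_a\zeta v$ and $z-y_a\zeta v$. Their entries lie in $[1/2,5/2]$. The pairs contribute $2pz(k)\le N/2$ to the sum of column $k$, independently of $y$.

Divide the other nodes as evenly as possible into $K$ pure classes. Each class has between $3N/4$ and $N$ nodes. Give class $k$ the common degree parameter $(N-2pz(k))/|\cN_k|$, which lies in $[1/2,4/3]$. Then \eqref{model}, \eqref{a1} and \eqref{a2} hold, with $\|\theta\|^2\le8Kn$ and $\Omega_{ij}\le1/2$. Write $\Pi_y$ for the membership matrix.

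The membership vectors $\pi^\pm$ of the rows $z\pm\zeta v$ satisfy
\[
\pi^+-\pi^-=\frac{2\zeta\{(\one'z)v-(\one'v)z\}}{(\one'z)^2-\zeta^2(\one'v)^2},
\]
so $\|\pi^+-\pi^-\|_1\asymp\zeta$. A nonidentity permutation costs at least $2c_0$ on the pure nodes. For small $c_2$, the identity therefore attains the minimum in $\cL(\Pi_y,\Pi_{\tilde y})$. Hence $\cL(\Pi_y,\Pi_{\tilde y})\ge c\zeta\,\mathrm{Ham}(y,\tilde y)/n$, where $\mathrm{Ham}$ is the Hamming distance.

Changing one sign $y_a$ does not affect the edge inside pair $a$. For $i$ in that pair and $j$ outside it, $\Omega_{ij}$ changes by $\pm2\zeta(Bv)'z_j/N$. Both values lie between $b'z_j/(2N)$ and $1/2$. Bound the Kullback--Leibler divergence of two Bernoulli laws by their chi-square divergence, and apply the Cauchy--Schwarz inequality. The divergence between the two laws of $A$ is then at most
\[
2\sum_j\frac{16\zeta^2\{(Bv)'z_j\}^2}{N\,b'z_j}\le\frac{32\zeta^2}N\sum_j\sum_lz_j(l)\frac{(Bv)_l^2}{b_l}\le32\zeta^2\rho^2\le\frac12.
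\]
When all neighboring divergences are at most $1/2$, Assouad's lemma \cite[Theorem 2.12]{Tsy} gives $\max_y\mathbb E_y\mathrm{Ham}(\hat y,y)\ge p/4$ for every estimator $\hat y$.

Given $\hat\Pi$, let $\hat y$ minimize $\cL(\hat\Pi,\Pi_{\hat y})$. The triangle inequality gives $\cL(\Pi_{\hat y},\Pi_y)\le2\cL(\hat\Pi,\Pi_y)$. Therefore $\max_y\mathbb E_y\cL(\hat\Pi,\Pi_y)\ge c\zeta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hub}}

\begin{proof}
\emph{Degrees.} Call the hubs and the nodes of $\cT_2$ \emph{high}, and call all other nodes \emph{low}. We have $3/4\le\theta_*\le1$ and $\|\theta\|^2\le2n$, so \eqref{a1} holds. Also $b_k=h_0d_0+(K-2)\omega$ for $k\in\{3,4\}$, and $b_k=d_0+2\omega$ otherwise. Hence
\[
\delta_i\in[0.75d_0,\,1.1d_0]\ \text{ for low nodes},\qquad \delta_i\in[h_0d_0,\,1.1h_0d_0]\ \text{ for high nodes}.
\]
The expected degree of a hub is $h_0$ times that of a node of $\cT_1$, so $h_0\le h\le2h_0$. Since $\Omega_{ij}\le h_0^2d_0/N\le1$, condition \eqref{a2} holds.

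On the event \eqref{deg}, all low degrees are within a factor $8$ of $d_{\min}$, and all high degrees are within a factor $8$ of $d_{\max}$. Thus every degree normalization satisfies
\begin{equation}\label{two}
L^{-1}\le s_i/\slo\le L\ \text{ for low nodes},\qquad L^{-1}\le s_i/\shi\le L\ \text{ for high nodes}.
\end{equation}

\emph{Signal.} The vectors $e_1-e_2$ and $e_3-e_4$ are eigenvectors of both $B$ and $\Delta$. The corresponding eigenvalues of $\Delta^{-1/2}B$ are $\rho_0\sqrt{d_0/b_1}$ and $\rho_0\sqrt{h_0d_0/b_3}$, and both lie in $[\rho_0/2,\rho_0]$.

The orthogonal complement of these two vectors is invariant under $B$ and $\Delta$. On it, $B^0$ acts as $\diag(d_0,d_0,h_0d_0,h_0d_0,d_0,\dots,d_0)$. Since $\|\omega B^1\|\le d_0/4$, a unit vector $v$ in this complement satisfies $v'Bv>0$ and
\[
\|\Delta^{-1/2}Bv\|\ge\sqrt{d_0/1.1}-\sqrt{d_0}/4\ge\rho_0.
\]
So $B$ is positive definite and $\rho_0/2\le\rho\le\rho_0$. It is irreducible because $\omega>0$.

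\emph{Noise.} Let $\cH$ be the set of hubs, let $\cJ=\cC_5\setminus\cH$, and let $W=A-\Omega$. By \eqref{conc}, $\|W\|\le C\sqrt{h_0d_0}$ with probability tending to one.

All entries of $\Omega_{\cH\cJ}$ equal $h_0\theta_*d_0/N\le1/4$. The expected number of edges between $\cH$ and $\cJ$ is at least $\frac34mh_0d_0$, so with probability tending to one there are at least $\frac12mh_0d_0$ of them. Each contributes at least $1/2$ to $\|W_{\cH\cJ}\|_F^2$. Hence $\|W_{\cH\cJ}\|_F^2\ge mh_0d_0/4$.

This block has $m$ singular values, each at most $C\sqrt{h_0d_0}$. Those with square below $h_0d_0/8$ contribute at most $mh_0d_0/8$ to the squared Frobenius norm. So at least $cm$ of them exceed $\sqrt{h_0d_0}/3$. Adding the rank-one matrix $\Omega_{\cH\cJ}$ lowers this count by at most one. Since $m\ge\lfloor d_0\rfloor\to\infty$ and $m\asymp n/h^2$,
\[
\sigma_r(A_{\cH\cJ})\ge\sqrt{h_0d_0}/3\qquad\text{for }r\le cn/h^2.
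\]

Thus each of $\cH$ and $\cJ$ supports an $r$-dimensional space of vectors $y$ with $\|Ay\|\ge\frac13\sqrt{h_0d_0}\,\|y\|$. Use the space on $\cJ$ if $\slo\ge\shi$, and the space on $\cH$ otherwise. For a unit vector $y$, the spectral theorem and Jensen's inequality give $\|A^\beta y\|\ge\|Ay\|^\beta$. For a unit vector $y$ in the chosen space, put $u=S^{-1}y$. By \eqref{two},
\[
\|u\|\le\frac L{\max(\slo,\shi)},\qquad \|SA^\beta Su\|=\|SA^\beta y\|\ge\frac{\min(\slo,\shi)}L\big(\sqrt{h_0d_0}/3\big)^\beta.
\]
The variational formula for singular values completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Step 1: the event.} For $\cT=\cT_1$ put $(a,s)=(d_0,\slo)$. For $\cT=\cT_2$ put $(a,s)=(h_0d_0,\shi)$. The block $\Omega_{\cT\cT}$ has two nonzero eigenvalues: $a$, with a constant eigenvector, and $\rho_0\sqrt a$. Let $W=A-\Omega$. By \eqref{conc} with indicator vectors, with probability tending to one,
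\begin{equation}\label{blocks}
\|W\|\le C\sqrt{h_0d_0},\qquad \|W_{\cT\cT}\|\le C\sqrt a,\qquad \|W_{{\rm low},\cT_2}\|\le C\sqrt{d_0}.
\end{equation}
The last bound holds because the row and column sums of $\Omega_{{\rm low},\cT_2}$ are at most $K\omega\le d_0$.

Inside each of $\cT_1,\cT_2,\cC_5,\dots,\cC_K$, all edge probabilities are at least $d_0/(4N)\ge50\log n/N$. By comparison with an Erd\H os--R\'enyi graph, each of these sets induces a connected graph with probability tending to one. If $\omega\ge n^{-1/2}$, the expected number of edges from $\cT_2$ to each of the other sets diverges. This proves the claim about connectedness.

We work on these events and that of Lemma \ref{lem:hub}, including \eqref{deg}. None of them depends on $S$, $\beta$ or $r$.

\smallskip
\emph{Step 2: the choice of a pair.} Write $M=SA^\beta S$. Define $\nu=L^2s^2(C_2\rho_0\sqrt a)^\beta$, where $C_2$ is a large constant. By Lemma \ref{lem:hub}, the ratio $\nu/\sigma_r(M)$ is at most
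\[
L^4F\big(3C_2\rho_0/\sqrt{h_0}\big)^\beta\ \text{ for }\cT_1,\qquad L^4F^{-1}(3C_2\rho_0)^\beta\ \text{ for }\cT_2.
\]
Let $\cT$ be the pair with the smaller bound. Since $\rho_0\le2\rho$ and $h\le2h_0$, for large enough $C_1$ we have
\begin{equation}\label{ratio}
\nu/\sigma_r(M)\le\eta^\beta.
\end{equation}

\smallskip
\emph{Step 3: a criterion for failure.} Suppose that $\cI\subset\cT$ contains at least $N/2$ nodes of each of the two communities in $\cT$. Suppose also that $\xi\in\mathbb R^{\cI}$ is strictly positive and
\begin{equation}\label{collapse}
\|\hat U'u\|\le\chi\|u\|\qquad\text{for all $u$ supported on $\cI$ with }u\perp\xi.
\end{equation}
Let $U$ be obtained from $\hat U$ by replacing the block of rows $\hat U_{\cI}$ with $\xi\xi'\hat U_{\cI}/\|\xi\|^2$. Then $\|U-\hat U\|\le\chi$. The rows of $U$ in $\cI$ are positive multiples of one vector, possibly zero. A row-wise rule gives all of them the same estimate. Two distinct pure membership vectors are at $\ell_1$ distance $2$, so for every permutation the total error is at least $N$. Thus $\cL\ge1/K$.

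It remains to prove \eqref{collapse}. The columns of $\hat U$ are orthonormal eigenvectors of $M$ with eigenvalues of modulus at least $\sigma_r(M)$. So for every vector $u$ and integer $\ell\ge1$,
\begin{equation}\label{test}
\|\hat U'u\|\le\|M^\ell u\|/\sigma_r(M)^\ell.
\end{equation}

\smallskip
\emph{Step 4: cases (a) and (b).} Let $M_{\cT}=S_{\cT\cT}(A_{\cT\cT})^\beta S_{\cT\cT}$. By \eqref{blocks} and $\rho_0\ge1$, we have $\sigma_2(A_{\cT\cT})\le C_2\rho_0\sqrt a$. With \eqref{two}, this gives $\sigma_2(M_{\cT})\le\nu$.

The graph on $\cT$ is connected. It is not bipartite, because its largest eigenvalue is at least $a-C\sqrt a$ and its smallest is at least $-C\sqrt a$. Hence $M_{\cT}$ is nonnegative and irreducible for every $\beta$. Its Perron vector $\xi^0$ is strictly positive, and $\|M_{\cT}^\ell u\|\le\nu^\ell\|u\|$ for $u\perp\xi^0$.

Let $\cI$ be the set of nodes of $\cT$ at graph distance more than $\beta\ell$ from the complement of $\cT$. Walks of length at most $\beta\ell$ that start in $\cI$ stay in $\cT$. So $M^\ell u=M_{\cT}^\ell u$ for $u$ supported on $\cI$. By \eqref{ratio} and \eqref{test}, inequality \eqref{collapse} holds with $\xi=\xi^0_{\cI}$ and $\chi=\eta^{\beta\ell}$.

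Every edge leaving $\cT_1$ or $\cT_2$ joins $\cT_2$ to its complement. The expected number of such edges is at most $2n\omega$.

In case (a), with probability tending to one there are no such edges. Then $\cI=\cT$ for every $\ell$, and letting $\ell\to\infty$ gives $\chi=0$.

In case (b), by Markov's inequality there are at most $n^{0.6}$ such edges, with probability tending to one. Take $\ell=\lfloor J/\beta\rfloor$, so that $J/2\le\beta\ell\le J$. All degrees are at most $3h_0d_0$, so
\[
|\cT\setminus\cI|\le n^{0.6}(3h_0d_0)^J\le n^{0.6+1/3}\le N/2.
\]
Step 3 therefore applies with $\chi=\eta^{J/2}$.

\smallskip
\emph{Step 5: case (c).} Take $\cI=\cT$ and $\xi=(s_i)_{i\in\cT}$. Let $u$ be supported on $\cT$ with $u\perp\xi$, and put $y=Su$. The entries of $y$ sum to zero, and $\|y\|\le Ls\|u\|$.

For $i\notin\cT$, the entry $\Omega_{ij}$ does not depend on $j\in\cT$. Hence $\Omega y$ is supported on $\cT$, and $\|\Omega y\|\le\rho_0\sqrt a\,\|y\|$.

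If $\cT=\cT_1$, then $Wy$ is supported on $\cT_1\cup\cT_2$. By \eqref{blocks}, each of its two parts has norm at most $C\sqrt{d_0}\,\|y\|$. If $\cT=\cT_2$, the part of $Wy$ on high nodes has norm at most $C\sqrt{h_0d_0}\,\|y\|$, and the part on low nodes has norm at most $C\sqrt{d_0}\,\|y\|$. In both cases \eqref{two} gives, for large enough $C_2$,
\[
\|Mu\|=\|SAy\|\le\big(\nu+CL^2\slo\shi\sqrt{d_0}\big)\|u\|.
\]
Now use \eqref{test} with $\ell=1$, together with \eqref{ratio} and Lemma \ref{lem:hub}. This proves \eqref{collapse} with $\chi=\eta+C_1h^{-1/2}$, for large enough $C_1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Take $\omega=n^{-2}$, and let $c_3>0$ be a small constant.

For (i), take $d_0=\max(200\log n,\sqrt{h_0})$ and $\rho_0=c_3h_0^{1/4}$. Then \eqref{range} holds for large $n$, and $\eta\le C_1c_3<1$ for all $S$ and $\beta$. Apply Theorems \ref{thm:main}(a) and \ref{thm:opt}(i).

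For (ii), take $d_0=\max(200\log n,h_0)$ and $\rho_0=c_3\sqrt{h_0}$. Again \eqref{range} holds for large $n$. All the listed normalizations satisfy Definition \ref{def:norm} with $L=\sqrt8$. The default of Mixed-ISC has $F\le\sqrt{21}$, and $S=I$ has $F=1$. On the event \eqref{deg}, the normalization $D^{-1/2}$ has $F\asymp\sqrt h$. On the same event the average degree is at least $h_0d_0/K$, so regularizing by it gives $F\le\sqrt{1+3K}$.

In each case $\kappa(S,1)\ge c\sqrt h$, and so $\eta<1$ when $c_3$ is small. Apply Theorems \ref{thm:main}(a) and \ref{thm:upper}.
\end{proof}

\end{document}
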